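\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cE}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cube}{\{-1,1\}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}{\mathrm{op}}
\newcommand{\astar}{\alpha^\star}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diag}{diag}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
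\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Sharp Query Thresholds for Maximizing\\ Quadratic Boolean Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A quadratic black-box function on the Boolean hypercube can be maximized by first learning it uniformly, which takes $\Theta(n^2)$ exact or $\Theta(n^3)$ noisy evaluations. We ask which approximation ratios can be reached for less. For positive semidefinite forms, we prove a sharp threshold at Nesterov's constant $2/\pi$. Every smaller ratio is attained in polynomial time with $\widetilde O(n)$ exact or $\widetilde O(n^2)$ noisy evaluations. Every larger ratio costs as much as learning the entire function, up to a constant factor. More generally, we determine the threshold in closed form for every ratio between the mean and the maximum of the objective. We also obtain an asymptotically sharp threshold for arbitrary bounded quadratics, and $\Omega(n^2)$ query lower bounds for bilinear maximization and for finding a maximum cut. The lower bounds hold for adaptive randomized algorithms with unlimited computation. They follow from a quadratic communication lower bound for finding a Boolean vector planted in a random subspace.
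\end{abstract}

\section{Introduction}

In many design and planning tasks, the decisions are binary and the objective $f\colon\cube^n\to[-1,1]$ is available only through a simulator or an experiment. The number of evaluations is then the main cost. A common approach is to fit a polynomial, most often a quadratic one~\cite{BP}, and pass it to a solver. Van Doornmalen, Molina, Verdugo and Verschae~\cite{DMVV} determined the price of doing this safely. Learning a bounded polynomial of degree $d$ to a small constant error at every point takes $\Theta(n^d)$ exact evaluations, or $\Theta(n^{d+1})$ noisy ones.

Their lower bounds concern the surrogate. A user who wants one good decision needs only $n$ bits of output, and may steer the queries toward promising points. Must this user pay for the whole surrogate? For quadratic objectives, there are good reasons to expect otherwise. On the Euclidean sphere, the power method maximizes a positive semidefinite form to any constant accuracy with $O(\log n)$ matrix--vector products. On the cube, the cut function of a graph with nonnegative weights can be maximized to any constant accuracy with $\widetilde O(n)$ evaluations~\cite{PRW}, although the same task is NP-hard. Computational hardness therefore does not imply that many evaluations are needed.

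We show that the answer depends on the required accuracy, and that it changes abruptly at a point which we compute.

\paragraph{Our contributions.}
After adding a constant, every quadratic function on the cube is a sum of squares of affine functions. Consider the sums of squares whose mean is at least a fraction $\tau\in[0,1)$ of their maximum. We seek a point $\widehat x$ with $f(\widehat x)\ge\alpha\max f$. Let $g$ be a standard Gaussian with density $\varphi$, and define
\begin{equation}\label{eq:threshold}
\astar(\tau)\coloneqq\tau^2+\frac{2\tau\varphi(q)}{q},\quad\text{where }\Pr(|g|\le q)=\tau,
\qquad\text{and}\qquad \astar(0)\coloneqq\frac2\pi .
\end{equation}
Our main result, Theorem~\ref{thm:main}, gives the following query complexities.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $\alpha<\tau$ & $\tau<\alpha<\astar(\tau)$ & $\astar(\tau)<\alpha<1$\\
\midrule
exact evaluations & $O(1)$ & $\widetilde\Theta(n)$ & $\Theta(n^2)$\\
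constant noise & $O(1)$ & $\widetilde\Theta(n^2)$ & $\Theta(n^3)$\\
\bottomrule
\end{tabular}
\end{center}
The last column is the cost of uniform learning. Thus, learning before optimizing is optimal above $\astar(\tau)$, and loses a factor of nearly $n$ just below it. The threshold is the same with and without noise, and it equals the guarantee of semidefinite programming. This shows that the guarantee is optimal among all algorithms making $o(n^2)$ evaluations, without any complexity assumption.

The method also applies to other normalizations (Section~\ref{sec:general}). For a quadratic with $|f|\le1$, mean zero and maximum at least $\gamma$, the transition occurs at the ratio $(1+o(1))/(2\log(1/\gamma))$ as $\gamma\to0$. For bilinear forms, the setting of the cut norm, it occurs between $0.561$ and $0.597$. As a corollary, finding a maximum cut of a nonnegatively weighted graph takes $\Omega(n^2)$ randomized cut queries. Plevrakis, Ragavan and Weinberg~\cite{PRW} had left this complexity between $\widetilde\Omega(n)$ and $O(n^2)$.

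The main contribution is the lower bound. We plant a nearly Boolean vector in the column space of a Gaussian matrix, and divide the columns among a constant number of players. We prove that they must exchange $\Omega(n^2)$ bits to find it (Theorem~\ref{thm:comm}). The proof assigns a subspace to each stage of the conversation. The overlap of this subspace with the hidden direction moves in small steps, and there is an interval that it almost never enters.

\paragraph{Related work.}
The approximation ratios in this paper are classical. Nesterov~\cite{Nes} proved the $2/\pi$ guarantee, and Bri\"et, Regev and Saket~\cite{BRS} showed that improving it is NP-hard. Rounding by clipped Gaussian projections is due to Feige and Langberg~\cite{FL} and was applied to general quadratic forms by Charikar and Wirth~\cite{CW}. The variational problem behind~\eqref{eq:threshold} and the shape of our hard objective come from the integrality gaps of Khot and O'Donnell~\cite{KO}. The bilinear constants are those of Krivine~\cite{Kri,AN} and of Davie and Reeds~\cite{DR}. These works assume that the coefficients are given. Our results show that the same constants govern the number of evaluations.

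For exact queries, the closest result is that of~\cite{PRW}, whose $\Omega(n^2)$ bound concerns deterministic algorithms and exact solutions. Kacham and Woodruff~\cite{KW} prove quadratic bounds for low-rank recovery from linear measurements with few rounds of adaptivity. Braverman et al.~\cite{BHSW} prove that $\Omega(n)$ matrix--vector products are needed for eigenvalue problems at inverse polynomial accuracy. Our bounds hold at constant accuracy and with unrestricted adaptivity. We know of no earlier $n^{1+\Omega(1)}$ lower bound for maximizing a quadratic on the cube within a constant factor by randomized exact queries. For noisy queries, Huang et al.~\cite{Hua} give a lower bound of order $n^2$ for rank-one quadratics on the Euclidean ball, and our bound in the middle regime uses the same kind of instance. Maiti, Xu and Jamieson~\cite{MXJ} show that adaptivity can save polynomial factors in linear bandits, so it cannot be dismissed in advance.

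The planted Boolean vector problem has been studied through low-degree polynomials and sums of squares~\cite{BKW,GJJPR}. Davis, D\'iaz and Wang~\cite{DDW} use its $2/\pi$ gap in a reduction to clustering. Dudeja and Hsu~\cite{DH} prove communication bounds for the related problem of non-Gaussian component analysis, where the samples are distributed and the signal vanishes with the dimension. We need a signal of nearly full strength. Our decomposition is a subspace version of the density-restoring partition of G\"o\"os, Pitassi and Watson~\cite{GPW}. The forbidden interval is analogous to the free-energy barriers used against local dynamics~\cite{BGJ}. On the algorithmic side, solving the relaxation by multiplicative weights is standard~\cite{AHK,LP}. We give a self-contained variant that tolerates noisy evaluations.

\section{Model}\label{sec:model}

Throughout, $\log$ is the natural logarithm and $n$ is sufficiently large. Implicit constants may depend on all parameters declared fixed, but not on $n$ or on the noise level. The notation $\widetilde O$ hides powers of $\log n$. We write $\E f$ and $\max f$ for the mean and maximum on the cube, $\Pi_U$ for the orthogonal projection onto a subspace $U$, and $\norm{M}_{\infty\to1}\coloneqq\max_{u,v\in[-1,1]^n}u^\top Mv$.

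\paragraph{Classes of quadratic functions.}
As in~\cite{DMVV}, $\cP_{n,2}$ denotes the polynomials of degree at most two with $\norm f_{L_\infty}\le1$. We study three of its subclasses:
\begin{align*}
\cC_{n,\tau}&\coloneqq\{f \text{ a sum of squares of affine functions}:\ \tfrac12\le\max f\le1,\ \E f\ge\tau\max f\},\\
\cA_{n,\gamma}&\coloneqq\{f\in\cP_{n,2}:\ \E f=0,\ \max f\ge\gamma\},\\
\cB_{n}&\coloneqq\{f(x,y)=x^\top My\text{ on }\cube^{n/2}\times\cube^{n/2}:\ \tfrac12\le\max f\le1\}\qquad(n\text{ even}).
\end{align*}
The condition $\frac12\le\max f\le1$ sets the scale against which noise is measured. In particular, every nonzero positive semidefinite form has a multiple in $\cC_{n,0}$.

\paragraph{Adaptive query model.}
An algorithm chooses $X_t\in\cube^n$ as a randomized function of its earlier observations, and receives $f(X_t)+\xi_t$. The noise variables are independent and $\sigma$-subgaussian, meaning that $\E e^{s\xi_t}\le e^{s^2\sigma^2/2}$ for all real $s$. The case $\sigma=0$ gives exact queries. Let $m^*(\mathcal F,\alpha,\sigma)$ be the least number of queries with which some algorithm outputs $\widehat x\in\cube^n$ satisfying
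\[
\Pr\big(f(\widehat x)\ge\alpha\max f\big)\ge 2/3
\]
for every $f\in\mathcal F$ and every such noise. All our lower bounds use Gaussian noise.

\paragraph{The threshold.}
Let $\clip(y)$ be the point of $[-1,1]$ nearest to $y$. Both directions of the main theorem use the following description of~\eqref{eq:threshold}, proved in Appendix~\ref{app:tools}.

\begin{lemma}[Variational formula]\label{lem:var}
For $\tau\in[0,1)$, we have $\tau<\astar(\tau)<1$ and
\[
\astar(\tau)=\max_{F\colon\R\to[-1,1]}\Big\{\big(\E[gF(g)]\big)^2+\tau\big(1-\E F(g)^2\big)\Big\}.
\]
The maximum is attained by $F(y)=\clip(y/q)$ if $\tau>0$, and by $F=\sign$ if $\tau=0$.
\end{lemma}

\section{Sums of squares}\label{sec:sos}

\begin{theorem}[Query complexity of quadratic maximization]\label{thm:main}
Fix $\tau\in[0,1)$, $\alpha\in(0,1)$ and $\sigma_0>0$. If $\sigma=0$ or $\sigma_0\le\sigma\le n$, then
\[
m^*(\cC_{n,\tau},\alpha,\sigma)=
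\begin{cases}
O(1+\sigma^2)&\text{if }\alpha<\tau,\\
\widetilde\Theta(n+\sigma^2n^2)&\text{if }\tau<\alpha<\astar(\tau),\\
\Theta(n^2+\sigma^2n^3)&\text{if }\alpha>\astar(\tau).
\end{cases}
\]
The first two upper bounds are attained with polynomially many arithmetic operations. For $\sigma=0$, the last lower bound holds even if each query may be any linear functional of the Fourier--Walsh coefficients of $f$.
\end{theorem}

The last statement implies that exceeding the threshold also takes $\Omega(n)$ gradient evaluations of the multilinear extension of $f$. The two substantial parts of the theorem are the upper bound below $\astar(\tau)$ and the lower bound above it, which we treat in turn. The proof is assembled in Appendix~\ref{app:main}.

\subsection{Upper bound}\label{sec:upper}

Replacing $f(x)$ by $f(x_0x)$, with one new variable $x_0$, removes the linear terms and preserves the mean and the maximum. It also turns squares of affine functions into squares of linear ones. We may therefore assume that $f(x)=\E f+x^\top Ax$, where $A$ is symmetric with zero diagonal. This formula is also the multilinear extension of $f$ to $[-1,1]^n$, and hence
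\begin{equation}\label{eq:polar}
u^\top Av=f\Big(\frac{u+v}2\Big)-f\Big(\frac{u-v}2\Big),\qquad \norm A_{\infty\to1}\le2 .
\end{equation}
A \emph{correlation matrix} is a positive semidefinite matrix with unit diagonal.

\begin{proposition}[Black-box relaxation]\label{prop:sdp}
Fix $\eps\in(0,1)$. For $f\in\cP_{n,2}$, one can compute a list of $O(1)$ correlation matrices using $\widetilde O(n)$ exact or $\widetilde O((1+\sigma^2)n^2)$ noisy queries. With probability $1-o(1)$, some $\Sigma$ on the list satisfies $\E f+\langle A,\Sigma\rangle\ge\max f-\eps$.
\end{proposition}

The difficulty is that noisy evaluations give cheap estimates of $Av$ only when the entries of $v$ are bounded, whereas the iterates of the power method may concentrate on a few coordinates. We damp each coordinate just enough to prevent this. Given a symmetric matrix $M$, a diagonal matrix $D_0\succ0$ and $\zeta\in(0,1]$, consider
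\begin{equation}\label{eq:iteration}
v_0=0,\qquad y_t=Mv_{t-1}+\frac\zeta n g_t,\qquad v_t=D_t^{-1}y_t\qquad(1\le t\le T),
\end{equation}
where $T\ge2$ and the $g_t$ are independent standard Gaussian vectors. Let $s_{t,i}$ be the standard deviation of $y_{t,i}$. Call the deterministic diagonal matrices $D_1,\dots,D_T$ \emph{admissible} if their entries satisfy $D_{t,i}=\max\{D_{t-1,i},\widehat s_{t,i}\}$ for some numbers $\widehat s_{t,i}\in[s_{t,i},2s_{t,i}]$.

\begin{lemma}[Damped power iteration]\label{lem:power}
For an admissible sequence, every $v_{t,i}$ has variance at most one, and
\begin{align}
\tr D_t-\tr D_{t-1}&\le\min\big\{4\,\E[v_t^\top D_tv_t],\ 4\norm M_{\infty\to1}+2\big\},\label{eq:growth}\\
\norm{D_T^{-1/2}MD_T^{-1/2}}_{\op}^{\,T-1}&\le n\tr(D_T)/\zeta .\label{eq:cert}
\end{align}
\end{lemma}

\begin{proof}[Proof sketch of Proposition~\ref{prop:sdp}]
By~\eqref{eq:cert}, after polylogarithmically many steps $\tr D_T$ is nearly an upper bound on $\max_x x^\top Mx$. If the trace starts below this maximum, it must grow, and by~\eqref{eq:growth} some iterate is then large. This yields a bounded vector on which a given quadratic form is positive. Multiplicative weights combine such vectors into $\Sigma$. The full proofs are in Appendices~\ref{app:power} and~\ref{app:sdp}.
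\end{proof}

To round $\Sigma$ with a function $F\colon\R\to[-1,1]$, draw $G\sim\N(0,\Sigma)$, and then draw independent signs $\widehat x_i$ with means $F(G_i)$. Write $F(y)=by+h(y)$ with $b=\E[gF(g)]$. Since $\E[G_ih(G_j)]=\Sigma_{ij}\E[gh(g)]=0$,
\begin{equation}\label{eq:round}
\E[\widehat x\widehat x^\top]=b^2\Sigma+\E[h(G)h(G)^\top]+\big(1-\E F(g)^2\big)I .
\end{equation}
If $f\in\cC_{n,\tau}$, then $f(x)=x^\top Bx$ with $B\succeq0$ and $\tr B=\E f$. The middle term of~\eqref{eq:round} has nonnegative inner product with $B$. For the function $F$ of Lemma~\ref{lem:var} and the matrix of Proposition~\ref{prop:sdp}, we get
\begin{equation}\label{eq:guarantee}
\E[f(\widehat x)]\ge b^2(\max f-\eps)+\big(1-\E F(g)^2\big)\tau\max f\ge\astar(\tau)\max f-\eps .
\end{equation}

\subsection{Lower bound}\label{sec:lower}

Fix $\delta,\rho\in(0,1)$ and an integer $p\ge224/\delta$. Let $N$ be large, and let $r\in[\delta N/2,\delta N]$ be a multiple of $p$. Under the \emph{null law} $\QQ$, the matrix $Z\in\R^{N\times r}$ is standard Gaussian, and $w$ is independent of $Z$ and uniform on $\{\pm r^{-1/2}\}^r$. For $s\in[0,1)$, let $\ell_s$ be the density of $s\epsilon+\sqrt{1-s^2}\,g$ relative to $\N(0,1)$, where $\epsilon$ is an independent uniform sign. The \emph{planted law} $\PP$ is defined by
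\[
\frac{d\PP}{d\QQ}=L(Zw),\qquad L(y)\coloneqq\prod_{i=1}^N\ell_\rho(y_i).
\]
Under $\PP$, the vector $Zw$ is a noisy uniform sign vector, while $Z$ remains standard Gaussian on $w^\perp$.

Split the columns into $p$ equal blocks, $Z=(Z_1,\dots,Z_p)$, and split $w=(w_1,\dots,w_p)$ accordingly. Player $k$ holds $Z_k$. A \emph{protocol} consists of $T$ public messages, sent in a fixed order of speakers. Each message is a randomized function of the earlier messages and of the speaker's block. We allow real-valued messages, and measure their cost against a reference law $\lambda$ on transcripts that does not depend on $Z$. We require each message to have a conditional density relative to its conditional law under $\lambda$. Let $h_{k,t}(Z_k)$ be the product of these densities over the messages of player $k$ up to time $t$, with the transcript suppressed from the notation. Given $Z$, the first $t$ messages then have density $\prod_kh_{k,t}(Z_k)$ relative to $\lambda$. Put
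\[
H\coloneqq\frac{Nr}{8p^6},\qquad \mathcal G\coloneqq\{h_{k,t}(Z_k)\le e^H\text{ for all }k,t\}.
\]

\begin{theorem}[Planted Boolean vector]\label{thm:comm}
For all sufficiently large $N$, every protocol, and every event $\mathcal E$ determined by the transcript and $w$,
\[
\PP(\mathcal E\cap\mathcal G)\le e^{4N/p^2}\,\QQ(\mathcal E)+2Te^{-N/p^2}.
\]
\end{theorem}

For a protocol with $T\le H$ one-bit messages, we take $\lambda$ uniform, and $\mathcal G$ always holds. A unit vector $\widehat w$ computed from the transcript satisfies $\QQ(\langle\widehat w,w\rangle^2\ge1/p)\le2e^{-r/(2p)}$. The theorem therefore shows that reaching this correlation under $\PP$ with constant probability takes $\Omega(N^2)$ bits.

The proof uses two lemmas. The first says that a player's messages can be treated as if they revealed the block on a small subspace, and very little in any further direction. For a subspace $U\subseteq\R^{r/p}$ and a function $h$ of one block, let $\cE_Uh(Y)\coloneqq\E_G\,h(Y\Pi_U+G\Pi_{U^\perp})$, where $G$ is a standard Gaussian block. We write $\E h$ for the Gaussian mean of $h$.

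\begin{lemma}[Regular pieces]\label{lem:pieces}
Every Borel function $h\colon\R^{N\times(r/p)}\to[0,e^H]$ is a finite sum $h=h^\circ+\sum_Uh^U$ of nonnegative functions with disjoint supports, where $U$ ranges over subspaces of dimension at most $r/(4p^2)$, such that $\E h^\circ\le e^{-pH}$ and
\begin{equation}\label{eq:regular}
\cE_{U+\R v}\,h^U\le e^{N/p^3}\,\cE_U h^U\qquad\text{for every $U$ and every }v\in\cube^{r/p}.
\end{equation}
The decomposition is given by a fixed rule, which preserves measurability in any parameter of $h$.
\end{lemma}

The second lemma is where the Boolean structure enters. Revealing a fraction $u$ of the hidden direction can raise the log-likelihood ratio by only $O(u^2N)$, whatever values are revealed.

\begin{lemma}[Quadratic likelihood bound]\label{lem:likelihood}
For $s\in[0,1)$, we have $\sup_y\log\ell_s(y)\le\frac34\big(s^2/(1-s^2)\big)^2$. Consequently, if $Z$ is standard Gaussian, $w$ is a fixed unit vector, and $U\subseteq\R^r$ is a subspace with $\norm{\Pi_Uw}_2^2\le u\le1/2$, then
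\[
\E[L(Zw)\mid Z\Pi_U]\le e^{3u^2N}.
\]
\end{lemma}

The lemmas are proved in Appendices~\ref{app:pieces} and~\ref{app:likelihood}. Under the null law, an overlap $u$ with a small subspace has probability $e^{-\Omega(ur)}$. For $u$ much smaller than $\delta$, a factor $e^{3u^2N}$ cannot make up for this. Hence a range of overlaps is unlikely under the planted law too. Since one player controls only a fraction $1/p$ of $w$, no message can jump across this range.

\begin{proof}[Proof of Theorem~\ref{thm:comm}]
For each $k$, $t$ and transcript, apply Lemma~\ref{lem:pieces} to $h_{k,t}\mathbf 1\{h_{k,t}\le e^H\}$. If $Z_k$ lies in the support of the piece indexed by $U$, give player $k$ the \emph{label} $U_{k,t}=U$. For a player who has not yet spoken, use instead the single piece $1$ with label $\{0\}$, which also satisfies~\eqref{eq:regular}. When all players have labels, set
\[
u_t\coloneqq\sum_{k=1}^p\norm{\Pi_{U_{k,t}}w_k}_2^2 .
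\]
Any event that mentions $u_t$ is understood to require that $u_t$ is defined.

\emph{Labels exist.} The $\QQ$-probability that $\mathcal G$ holds and player $k$ has no label at time $t$ is at most $e^{-pH}e^{(p-1)H}=e^{-H}$. By Lemma~\ref{lem:likelihood}, $L\le e^{O(N)}$. Since $H=\Omega(N^2)$, the $\PP$-probability that $\mathcal G$ holds and some label is missing is at most $pTe^{O(N)-H}\le Te^{-N/p^2}$.

\emph{Change of measure.} Let $u\le1/2$. Fix $t$, the first $t$ messages, $w$, and labels $U_1,\dots,U_p$ for which $u_t\le u$. Let $\phi_1,\dots,\phi_p$ be the corresponding pieces, and put $V_k=U_k+\R w_k$. The vector $Zw=\sum_kZ_kw_k$ depends on $Z_k$ only through $Z_k\Pi_{V_k}$. Taking expectations over standard Gaussian $Z$, we obtain
\begin{align*}
\E\Big[L(Zw)\prod_k\phi_k(Z_k)\Big]
&=\E\Big[L(Zw)\prod_k\cE_{V_k}\phi_k(Z_k)\Big]\\
&\le e^{N/p^2}\,\E\Big[L(Zw)\prod_k\cE_{U_k}\phi_k(Z_k)\Big]
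\le e^{N/p^2+3u^2N}\prod_k\E\phi_k .
\end{align*}
The first inequality is~\eqref{eq:regular}. The second is Lemma~\ref{lem:likelihood} with $U=\bigoplus_kU_k$. Now sum over labels, and integrate over $w$ and over the messages. For every event $\mathcal F$ determined by these variables, we get
\begin{equation}\label{eq:change}
\PP(\mathcal F\cap\{u_t\le u\})\le e^{N/p^2+3u^2N}\,\QQ(\mathcal F).
\end{equation}

\emph{The forbidden interval.} Under $\QQ$, the vector $w$ is independent of the labels, whose dimensions sum to at most $r/(4p)$. By~\eqref{eq:hkz} with $t=1/(2\sqrt p)$,
\[
\QQ(u_t>1/p)\le e^{-r/(8p)}\le e^{-14N/p^2}.
\]
Applying~\eqref{eq:change} with $u=2/p$ gives $\PP(1/p<u_t\le2/p)\le e^{-N/p^2}$.

\emph{Small steps.} We have $u_0=0$. A message changes only the speaker's function $h_{k,t}$, and hence only the speaker's label. Since $\norm{w_k}_2^2=1/p$, it follows that $u_t\le u_{t-1}+1/p$. If all labels exist and no $u_t$ lies in $(1/p,2/p]$, then $u_T\le1/p$. Thus
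\[
\PP(\mathcal E\cap\mathcal G)\le\PP(\mathcal E\cap\{u_T\le1/p\})+2Te^{-N/p^2},
\]
and~\eqref{eq:change} with $u=1/p$ completes the proof.
\end{proof}

We next pass from protocols to queries. An exact real answer could carry unlimited information, so we perturb the objective slightly. Suppose that $N\le n=O(N)$. Fix $\eps>0$, and let $\cM$ be a set of pairs of variables. Let
\[
e(x)=\sum_{\{i,j\}\in\cM}e_{ij}x_ix_j=x^\top Ex,\qquad e_{ij}\sim\N(0,c_0\eps^2/n^3),
\]
where the coefficients are independent of each other and of $(Z,w)$, and $E$ is symmetric with zero diagonal. For a small universal $c_0>0$, we have $\norm E_\op\le\eps/n$, and so $|e|\le\eps$, with probability $1-O(e^{-n})$.

\begin{proposition}[From queries to protocols]\label{prop:reduction}
Let $f_Z=f_0+\sum_{k=1}^pf_k$, where $f_0$ is a deterministic quadratic, and $f_k$ is supported on the monomials of $\cM$ with a coefficient vector $\theta_k$ that depends only on $Z_k$. Suppose that, for fixed $K$ and $s$,
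\[
\PP\big(\max\nolimits_k\norm{\theta_k}_2^2\le K/n\big)=1-o(1),\qquad \QQ(\max f_Z>s)=O(e^{-r/2}).
\]
Then there is $c>0$ with the following property for $\sigma=O(n)$. Any algorithm making at most $c(n^2+\sigma^2n^3)$ queries to $f_Z+e$, with noise $\N(0,\sigma^2)$, satisfies
\[
\PP\big((f_Z+e)(\widehat x)\ge s+3\eps\big)=o(1).
\]
If $\sigma=0$, the queries may be arbitrary linear functionals of the coefficients.
\end{proposition}

\begin{proof}[Proof sketch]
The players share the perturbation and the noise, and each announces their part of every answer. We take $\lambda$ to be the law of the transcript when the $\theta_k$ are Gaussian. Then $h_{k,t}$ is a ratio of a Gaussian posterior density to a Gaussian prior density, and it stays below $e^H$. A few extra queries verify the output, and verification almost never succeeds under $\QQ$. See Appendix~\ref{app:reduction}.
\end{proof}

It remains to choose the objective. Fix a large integer $J$, let $N=\lfloor n/J\rfloor$, and form $N$ disjoint groups of $J$ variables. Let $a_i=a_i(x)$ be the average of the variables in group $i$, and put
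\begin{equation}\label{eq:hard}
F_Z(x)\coloneqq\frac{\norm{Z^\top a}_2^2}{N^2}+\frac\tau N\sum_{i=1}^N(1-a_i^2).
\end{equation}
This is a sum of squares, since $1-a_i^2$ is the empirical variance of group $i$. Its first term is a sum over the players, and its mean is close to $\tau$. Under $\PP$, its maximum is close to $1$, as witnessed by $a=\sign(Zw)$. Under $\QQ$, its maximum is at most about $\astar(\tau)$, by Lemma~\ref{lem:var} and the following estimate, proved in Appendix~\ref{app:null}.

\begin{lemma}[Null value]\label{lem:null}
For continuous $c\colon[-1,1]\to\R$, let $\Gamma(c)\coloneqq\sup_F\{(\E[gF(g)])^2+\E c(F(g))\}$, where $F\colon\R\to[-1,1]$. With $\QQ$-probability at least $1-2e^{-r/2}$,
\[
\max_{a\in[-1,1]^N}\Big\{\frac{\norm{Z^\top a}_2^2}{N^2}+\frac1N\sum_{i=1}^Nc(a_i)\Big\}\le\Gamma(c)+18\sqrt\delta .
\]
\end{lemma}

\section{General and bilinear quadratics}\label{sec:general}

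Neither Proposition~\ref{prop:sdp} nor Proposition~\ref{prop:reduction} requires a sum of squares. For $\sigma$ as in Theorem~\ref{thm:main}, call a ratio $\alpha$ \emph{easy} for a class if $m^*=\widetilde O(n+\sigma^2n^2)$, and \emph{hard} if $m^*=\Theta(n^2+\sigma^2n^3)$.

\begin{theorem}[Thresholds without positivity]\label{thm:general}
\leavevmode
\begin{enumerate}
\item[(i)] Fix $\eta\in(0,1)$ and a sufficiently small $\gamma>0$. For $\cA_{n,\gamma}$, the ratio $\frac{1-\eta}{2\log(1/\gamma)}$ is easy and the ratio $\frac{1+\eta}{2\log(1/\gamma)}$ is hard.
\item[(ii)] For $\cB_n$, the ratio $0.561$ is easy and the ratio $0.597$ is hard.
\end{enumerate}
For $\sigma=0$, the lower bounds hold for arbitrary linear measurements of the coefficients.
\end{theorem}

By part~(i), no algorithm with $o(n^2)$ evaluations obtains a constant fraction of the optimal advantage over a random point for all quadratics. By part~(ii), finding signs with $x^\top My\ge0.597\,\norm M_{\infty\to1}$ takes $\Omega(n)$ products with $M$ and $M^\top$. Signed weights can be encoded by nonnegative ones without changing the exact maximizers, which gives the following.

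\begin{corollary}[Maximum cut]\label{cor:cut}
A randomized algorithm that finds a maximum cut of every $n$-vertex graph with nonnegative real weights, with probability at least $2/3$, must make $\Omega(n^2)$ cut queries.
\end{corollary}

Both results are proved in Appendix~\ref{app:general}.

\section{Open directions}

Our lower bounds concern finding a good point. The factor $e^{4N/p^2}$ in Theorem~\ref{thm:comm} prevents us from concluding that the null and planted transcripts are close in total variation, so we do not settle the cost of only estimating $\max f$. For bilinear forms, we do not know the exact threshold, or whether it equals the reciprocal of Grothendieck's constant. It would also be useful to describe the transition when $\alpha$ approaches $\astar(\tau)$ with $n$, and to determine the complexity of the middle regime when $0<\sigma=o(1)$.

{\small
\begin{thebibliography}{99}
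\setlength{\itemsep}{0pt}
\bibitem{AN} N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.}, 35(4), 2006.
\bibitem{AHK} S. Arora, E. Hazan, and S. Kale. Fast algorithms for approximate semidefinite programming using the multiplicative weights update method. In \emph{FOCS}, 2005.
\bibitem{BKW} A. S. Bandeira, D. Kunisky, and A. S. Wein. Computational hardness of certifying bounds on constrained PCA problems. In \emph{ITCS}, 2020.
\bibitem{BP} R. Baptista and M. Poloczek. Bayesian optimization of combinatorial structures. In \emph{ICML}, 2018.
\bibitem{BGJ} G. Ben Arous, R. Gheissari, and A. Jagannath. Algorithmic thresholds for tensor PCA. \emph{Ann. Probab.}, 48(4), 2020.
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In \emph{COLT}, 2020.
\bibitem{BRS} J. Bri\"et, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. \emph{Theory Comput.}, 13, 2017.
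\bibitem{CL} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{CW} M. Charikar and A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. In \emph{FOCS}, 2004.
\bibitem{DR} A. M. Davie. Lower bound for $K_G$. Manuscript, 1984. J. A. Reeds. A new lower bound on the real Grothendieck constant. Manuscript, 1991.
\bibitem{DDW} D. Davis, M. D\'iaz, and K. Wang. Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602, 2021.
\bibitem{DMVV} J. van Doornmalen, M. Molina, V. Verdugo, and J. Verschae. Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials. arXiv:2606.17319, 2026.
\bibitem{DH} R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526, 2022.
\bibitem{FL} U. Feige and M. Langberg. The RPR$^2$ rounding technique for semidefinite programs. \emph{J. Algorithms}, 60(1), 2006.
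\bibitem{GJJPR} M. Ghosh, F. G. Jeronimo, C. Jones, A. Potechin, and G. Rajendran. Sum-of-squares lower bounds for Sherrington--Kirkpatrick via planted affine planes. In \emph{FOCS}, 2020.
\bibitem{GPW} M. G\"o\"os, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. In \emph{FOCS}, 2017.
\bibitem{HKZ} D. Hsu, S. M. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.}, 17, 2012.
\bibitem{Hua} B. Huang, K. Huang, S. M. Kakade, J. D. Lee, Q. Lei, R. Wang, and J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. arXiv:2107.04518, 2021.
\bibitem{KW} P. Kacham and D. P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.
\bibitem{KO} S. Khot and R. O'Donnell. SDP gaps and UGC-hardness for Max-Cut-Gain. \emph{Theory Comput.}, 5, 2009.
\bibitem{Kri} J.-L. Krivine. Sur la constante de Grothendieck. \emph{C. R. Acad. Sci. Paris}, 284, 1977.
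\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LP} Y. T. Lee and S. Padmanabhan. An $\widetilde O(m/\eps^{3.5})$-cost algorithm for semidefinite programs with diagonal constraints. arXiv:1903.01859, 2019.
\bibitem{MXJ} A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for $\eps$-best arm identification in linear bandits. arXiv:2605.15663, 2026.
\bibitem{Nes} Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.}, 9, 1998.
\bibitem{PRW} O. Plevrakis, S. Ragavan, and S. M. Weinberg. On the cut-query complexity of approximating max-cut. arXiv:2211.04506, 2022.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}
}

\appendix

\section{Tools for the upper and lower bounds}\label{app:tools}

\subsection{Standard inequalities}

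\paragraph{Projections of sign vectors~\cite{HKZ}.}
If $w$ is uniform on $\{\pm r^{-1/2}\}^r$ and $U$ is a fixed subspace, then for $t>0$,
\begin{equation}\label{eq:hkz}
\Pr\big(\norm{\Pi_Uw}_2>\sqrt{\dim(U)/r}+t\big)\le e^{-rt^2/2}.
\end{equation}

\paragraph{Random matrices~\cite[Chapters 4 and 7]{Ver}.}
A standard Gaussian $N\times r$ matrix has norm at most $\sqrt N+2\sqrt r$ with probability at least $1-e^{-r/2}$. Suppose instead that the rows are independent, have identity covariance, and are $1$-subgaussian in every unit direction. Then the norm is at most $\sqrt N+C\sqrt r$ with probability $1-O(e^{-r})$. A symmetric $n\times n$ matrix with independent centered Gaussian entries of variance at most one on and above the diagonal has norm at most $C\sqrt n$ with probability $1-O(e^{-n})$. Here $C$ is universal.

\paragraph{Krivine's rounding~\cite{Kri,AN}.}
Let $c_K=\frac2\pi\log(1+\sqrt2)>0.561$. Given unit vectors $a_i,b_j$, one can efficiently sample signs $x_i,y_j$ with $\E[x_iy_j]=c_K\langle a_i,b_j\rangle$. In particular, Grothendieck's inequality holds in the form
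\begin{equation}\label{eq:groth}
\Big|\sum_{i,j}M_{ij}\langle a_i,b_j\rangle\Big|\le2\norm M_{\infty\to1}
\end{equation}
for vectors of norm at most one in any real Hilbert space.

\paragraph{Exponential weights~\cite[Theorem 2.2]{CL}.}
Let $z_1,\dots,z_S\in[0,1]^n$, and let $\pi_j$ be the probability vector with $\pi_{j,i}\propto\exp(\kappa\sum_{l<j}z_{l,i})$. Then
\begin{equation}\label{eq:hedge}
\max_i\sum_{j}z_{j,i}\le\sum_j\langle\pi_j,z_j\rangle+\frac{\log n}\kappa+\frac{\kappa S}8 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:var}}

For $\tau=0$, the maximum is $(\E|g|)^2=2/\pi$. Let $\tau>0$. Changing the sign of $F$ if necessary, and using $b^2=\max_{t\ge0}(2tb-t^2)$ for $b\ge0$, the supremum equals
\[
\sup_{t\ge0}\Big\{\tau-t^2+\E\max_{|a|\le1}(2tga-\tau a^2)\Big\}.
\]
The inner maximum is attained at $a=\clip(tg/\tau)$. By Gaussian integration by parts, the derivative of the expression in braces is
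\[
-2t+2\E[g\clip(tg/\tau)]=2t\Big(\frac{\Pr(|g|\le\tau/t)}\tau-1\Big).
\]
It is positive for $0<t<\tau/q$ and negative for $t>\tau/q$. The supremum therefore exceeds $\tau$ and is attained by $F(y)=\clip(y/q)$. For this function, $\E[gF(g)]=\tau/q$ and $\E F(g)^2=1-\tau+(\tau-2q\varphi(q))/q^2$. Substitution gives~\eqref{eq:threshold}. Finally, $F$ is not linear, so $(\E[gF(g)])^2<\E F(g)^2\le1$, and the maximum is less than one.\qed

\section{Omitted proofs of Section~\ref{sec:sos}}

\subsection{Proof of Lemma~\ref{lem:power}}\label{app:power}

The variance bound follows from $D_{t,i}\ge s_{t,i}$. If $D_{t,i}>D_{t-1,i}$, then $D_{t,i}\le2s_{t,i}$ and $\E v_{t,i}^2\ge1/4$. The increase in trace is therefore at most $4\E[v_t^\top D_tv_t]$, and also at most $2\sum_is_{t,i}$. Viewing the variables $v_{t-1,j}$ as vectors in the unit ball of $L_2$, inequality~\eqref{eq:groth} gives $\sum_is_{t,i}\le2\norm M_{\infty\to1}+\zeta$. This proves~\eqref{eq:growth}.

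Let $\Lambda=\norm{D_T^{-1/2}MD_T^{-1/2}}_\op$, which we may assume positive. Choose $z_T$ with $Mz_T=\pm\Lambda D_Tz_T$ and $z_T^\top D_Tz_T=1$. Going backward in time, define $z_{t-1}=D_{t-1}^{-1}Mz_t$ and $b_t=(z_t^\top D_tz_t)^{1/2}$. Since the diagonal matrices are nondecreasing, $b_{T-1}\ge\Lambda b_T=\Lambda$. By symmetry of $M$ and Cauchy--Schwarz,
\[
b_{t-1}^2=z_{t-1}^\top Mz_t=z_{t-2}^\top D_{t-2}z_t\le b_{t-2}b_t .
\]
Thus all ratios $b_{t-1}/b_t$ are at least $\Lambda$, and $b_1\ge\Lambda^{T-1}$.

Unrolling~\eqref{eq:iteration} gives $z_T^\top y_T=(\zeta/n)\sum_{t=1}^Tz_t^\top g_t$. The standard deviation of this variable is at least $(\zeta/n)\norm{z_1}_2\ge(\zeta/n)b_1/\sqrt{\tr D_T}$. It is also at most $\sum_i|z_{T,i}|D_{T,i}\le\sqrt{\tr D_T}$. Comparing the two bounds proves~\eqref{eq:cert}.\qed

\subsection{Proof of Proposition~\ref{prop:sdp}}\label{app:sdp}

We say that an event holds \emph{with overwhelming probability} if it fails with probability $n^{-\omega(1)}$.

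\paragraph{Step 1: Products.}
A \emph{product of accuracy} $\beta\in(0,1]$ takes $u\in[-1,1]^n$ and returns $Au+\nu$, where
\[
\E e^{\langle z,\nu\rangle}\le\exp\big(\beta^2\norm z_2^2/(2n^2)\big)\qquad\text{for all }z\in\R^n .
\]
We claim that it costs $O(n\log(n/\beta))$ exact or $O((1+\sigma^2)n^2/\beta^2)$ noisy queries.

For a sign vector $y$, flipping coordinate $i$ decreases $f$ by $4y_i(Ay)_i$. Hence $n+1$ exact queries give $Ay$. A vector in $\{0,\pm1\}^n$ is the average of two sign vectors. Round the coordinates of $u$ independently and without bias to multiples of $2^{-k}$, and multiply the result by $A$ one binary digit at a time. Since $\norm A_\op\le\norm A_{\infty\to1}\le2$, it suffices to take $k=\lceil\log_2(2n/\beta)\rceil$.

For noisy queries, take a power of two $n'\in[n,2n)$. Truncating the rows of a Hadamard matrix gives $h_1,\dots,h_{n'}\in\cube^n$ with $\sum_jh_jh_j^\top=n'I$. By~\eqref{eq:polar}, $h_j^\top Au$ is a difference of two values of the multilinear extension. Each value is estimated without bias by querying a random vertex whose coordinates are independent and have the prescribed means. Averaging $R$ repetitions gives independent subgaussian errors with variance proxy $2(1+\sigma^2)/R$. In the reconstruction $Au=\frac1{n'}\sum_j(h_j^\top Au)h_j$, the error in direction $z$ has variance proxy $2(1+\sigma^2)\norm z_2^2/(Rn')$. Taking $R=\lceil2(1+\sigma^2)n/\beta^2\rceil$ proves the claim.

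The same products are available for $A$ plus any known diagonal matrix. It now suffices to use polylogarithmically many products of inverse polylogarithmic accuracy.

\paragraph{Step 2: Simulating the iteration.}
Let $M$ be $A$ plus a known diagonal matrix. Let $T$, $1/\zeta$ and $1/\mu$ be polylogarithmic, with $\mu\le1/10$. Suppose that admissible $D_1,\dots,D_{t-1}$ have been found, and condition on them. Run~\eqref{eq:iteration} with fresh randomness, denoting the computed vectors by $\widetilde y_j,\widetilde v_j$. To multiply by $M$, apply a product of accuracy $\mu\zeta/\log^2n$ to $\widetilde v_{j-1}/\log n$ and rescale. Abort if $\norm{\widetilde v_{j-1}}_\infty>\log n$. For the analysis only, continue an aborted run with exact products.

For deterministic matrices $\Psi_{t,j}$, we have
\[
y_t=\frac\zeta n\sum_{j\le t}\Psi_{t,j}g_j,\qquad \widetilde y_t-y_t=\sum_{j\le t}\Psi_{t,j}\nu_j ,
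\]
where, given the past, $\nu_j$ is subgaussian in every unit direction with parameter $\mu\zeta/(n\log n)$. Hence $\widetilde y_{t,i}-y_{t,i}$ is subgaussian with parameter $\mu s_{t,i}/\log n$. The same holds at earlier times. With overwhelming probability, for all $i$ and all $j\le t$,
\[
|\widetilde y_{j,i}-y_{j,i}|\le\mu s_{j,i},\qquad|y_{j,i}|\le\tfrac12s_{j,i}\log n .
\]
On this event, the run does not abort. Over $\lceil\log^2n\rceil$ independent runs, the root mean square of $\widetilde y_{t,i}$ lies in $[0.8s_{t,i},1.2s_{t,i}]$ with overwhelming probability. Multiplying it by $3/2$ gives a valid $\widehat s_{t,i}$, and thus $D_t$. By induction, we can compute an admissible sequence and then draw further runs with $\norm{\widetilde v_t-v_t}_\infty\le\mu$ for all $t$.

\paragraph{Step 3: Finding a bounded direction of increase.}
Let $Q$ be $A$ plus a known diagonal matrix. Suppose that $\norm Q_{\infty\to1}\le4$ and that $x^\top Qx\ge\eps$ for some $x\in\cube^n$. We find, with overwhelming probability, a vector
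\begin{equation}\label{eq:ascent}
u\in[-1,1]^n\quad\text{with}\quad u^\top Qu\ge\kappa\coloneqq\log^{-7}n .
\end{equation}

First run the iteration with $M=Q$, $D_0=I/n$, $\zeta=1$ and $T=\lceil2\log_2n\rceil+1$, and set $\Delta=2D_T$. By~\eqref{eq:growth}, $W\coloneqq\tr\Delta=O(\log n)$. The right side of~\eqref{eq:cert} is then at most $n^2$, so $Q+\Delta\succeq0$.

Run it again with
\[
M=Q+\Delta,\quad D_0=(1+\eta)\Delta,\quad \eta=\frac\eps{2W},\quad T=\lceil\log^3n\rceil,\quad\zeta=\log^{-3}n .
\]
By~\eqref{eq:growth}, $\tr D_T$ is polylogarithmic, and so~\eqref{eq:cert} gives $M\preceq(1+O(\log^{-2}n))D_T$. Since $x^\top Mx\ge W+\eps$ and $\tr D_0=W+\eps/2$, we obtain $\tr D_T\ge\tr D_0+\eps/4$. By~\eqref{eq:growth} again,
\[
B\coloneqq\max_t\E[v_t^\top D_tv_t]\ge\frac\eps{16T}.
\]
Let $j$ maximize $\E[v_j^\top Mv_j]$. Using Cauchy--Schwarz for $M\succeq0$, and $D_t\succeq I/n$, we have for every $t$
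\[
\E[v_t^\top D_tv_t]=\E[v_t^\top Mv_{t-1}]+\frac{\zeta^2}{n^2}\tr(D_t^{-1})\le\E[v_j^\top Mv_j]+\zeta^2 .
\]
Also $\E[v_j^\top\Delta v_j]\le B/(1+\eta)$. Therefore
\[
\E[v_j^\top Qv_j]\ge B-\zeta^2-\frac B{1+\eta}\ge\frac{\eta B}2-\zeta^2=\Omega(\log^{-4}n).
\]

We have $|v_j^\top Qv_j|\le4\norm{v_j}_\infty^2$, and the event $\norm{v_j}_\infty>\frac12\log n$ contributes only $n^{-\omega(1)}$ to the expectation. It follows that $v_j^\top Qv_j=\Omega(\log^{-4}n)$ with probability $\Omega(\log^{-6}n)$. Draw $\lceil\log^8n\rceil$ runs with $\mu=\log^{-6}n$. Replacing $v_j$ by $\widetilde v_j$ changes the quadratic form by $O(\log^{-5}n)$. With overwhelming probability, one of the vectors $u=\widetilde v_t/\log n$ therefore has $u^\top Qu=\Omega(\log^{-6}n)$. One more product per candidate estimates $u^\top Qu$ within $n^{-1/3}$, and the best candidate satisfies~\eqref{eq:ascent}.

\paragraph{Step 4: Multiplicative weights.}
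Let $\mathrm{OPT}=\max_xx^\top Ax\in[0,2]$. Put $I$ on the list, which suffices if $\mathrm{OPT}<\eps$. Run the following procedure for every multiple $s$ of $\eps$ in $[0,2]$, returning $I$ if it fails. We analyze a value with $\mathrm{OPT}-2\eps\le s\le\mathrm{OPT}-\eps$.

Let $S=\lceil4\kappa^{-2}\log n\rceil$. For $j=1,\dots,S$, let $\pi_{j,i}\propto\exp(\kappa\sum_{l<j}u_{l,i}^2)$, and apply Step~3 to $Q=A-s\diag(\pi_j)$ to obtain $u_j$. Its hypotheses hold by~\eqref{eq:polar} and the choice of $s$. Put $R=\max_i\sum_ju_{j,i}^2$. By~\eqref{eq:ascent} and~\eqref{eq:hedge},
\[
\sum_ju_j^\top Au_j\ge s\Big(R-\frac{3\kappa S}8\Big)+\kappa S>sR .
\]
In particular, $R>0$. Raise the diagonal entries of $R^{-1}\sum_ju_ju_j^\top$ to one. Since $A$ has zero diagonal, the resulting correlation matrix satisfies $\langle A,\Sigma\rangle\ge s\ge\mathrm{OPT}-2\eps$. Replacing $\eps$ by $\eps/2$ finishes the proof.\qed

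\subsection{Proof of Lemma~\ref{lem:pieces}}\label{app:pieces}

List the finitely many subspaces of $\R^{r/p}$ spanned by sign vectors in a fixed order of nonincreasing dimension, ending with $\{0\}$. Put $t_U=\exp(-pH+N\dim(U)/p^3)$. Start with the remainder $\phi=h$. When $U$ is reached, set
\[
B_U=\{\cE_U\phi>t_U\},\qquad h^U=\phi\mathbf 1_{B_U},
\]
and replace $\phi$ by $\phi-h^U$. Let $h^\circ$ be the final remainder. The supports are disjoint, and every operation preserves measurability in a parameter.

Membership of a block $Y$ in $B_U$ depends only on $Y\Pi_U$. Thus, once $U$ has been processed, the remainder satisfies $\cE_U\phi\le t_U$ everywhere. This stays true as the remainder decreases. Taking $U=\{0\}$ gives $\E h^\circ\le e^{-pH}$. Moreover, $B_U$ is empty unless $t_U<e^H$, that is, unless $\dim U<(p+1)p^3H/N\le r/(4p^2)$.

To prove~\eqref{eq:regular}, let $V=U+\R v$, and assume $V\ne U$, since the other case is trivial. Then $V$ precedes $U$ in the list. For the remainder $\phi$ at the moment $U$ is reached,
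\[
\cE_Vh^U=\mathbf 1_{B_U}\cE_V\phi\le\mathbf 1_{B_U}t_V=e^{N/p^3}\mathbf 1_{B_U}t_U\le e^{N/p^3}\mathbf 1_{B_U}\cE_U\phi=e^{N/p^3}\cE_Uh^U .
\]
This is the required inequality.\qed

\subsection{Proof of Lemma~\ref{lem:likelihood}}\label{app:likelihood}

Put $a=s^2/(1-s^2)$ and $z=sy/(1-s^2)$. Dividing the two densities gives
\[
\log\ell_s(y)=\frac{\log(1+a)-a}2+\log\cosh z-\frac{z^2}{2(1+a)} .
\]
The first term is nonpositive. By Legendre duality, $\log\cosh z=\max_{|b|\le1}(bz-I(b))$, where
\[
I(b)=\sum_{k\ge1}\frac{b^{2k}}{2k(2k-1)}\ge\frac{b^2}2+\frac{b^4}{12}.
\]
Maximizing first over $z$ and then over $b$, we obtain
\[
\log\ell_s(y)\le\max_{b\in\R}\Big(\frac{(1+a)b^2}2-\frac{b^2}2-\frac{b^4}{12}\Big)=\frac34a^2 .
\]

For the second claim, let $t=\norm{\Pi_Uw}_2$. Given $Z\Pi_U$, the coordinates of $Zw$ are independent Gaussians of variance $1-t^2$. Each mean can be written as $ty$ for some real $y$. The Ornstein--Uhlenbeck operator is self-adjoint for Gaussian measure, so it maps the relative density of a variable $X$ to that of $tX+\sqrt{1-t^2}g$. Hence $\E\ell_\rho(ty+\sqrt{1-t^2}g)=\ell_{\rho t}(y)$. Since $\rho^2t^2\le u\le1/2$, this is at most $e^{3u^2}$. Multiplying over the $N$ coordinates gives the claim.\qed

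\subsection{Proof of Proposition~\ref{prop:reduction}}\label{app:reduction}

By averaging, we may assume that the algorithm is deterministic. After it selects $\widehat x$, make $1+\lceil2\sigma^2n/\eps^2\rceil$ further queries at $\widehat x$. Let $\mathcal E$ be the event that their average exceeds $s+2\eps$. The total number $m$ of queries is at most $2cn^2(1+\sigma^2n)$. The noise in the average has absolute value less than $\eps$ with probability at least $1-2e^{-n}$. Therefore
\begin{equation}\label{eq:verify}
\QQ(\mathcal E)=O(e^{-r/2}),\qquad\PP\big((f_Z+e)(\widehat x)\ge s+3\eps\big)\le\PP(\mathcal E)+o(1).
\end{equation}

Write $e=\sum_ke_k$, where player $k$ privately draws $e_k$ with independent coefficients of variance $\eta^2=c_0\eps^2/(pn^3)$. To answer a query $x$, each player in turn announces $f_k(x)+e_k(x)$ plus fresh noise $\N(0,\sigma^2/p)$. Adding these messages to $f_0(x)$ gives an answer with the correct distribution. If $\sigma=0$ and the feature vector $(x_ix_j)_{\{i,j\}\in\cM}$ lies in the span of earlier feature vectors, the answer is already determined, and the players send blank messages. We obtain a protocol with $T=pm=n^{O(1)}$ messages, whose transcript determines $\mathcal E$.

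Let $\lambda$ be the law of the transcript when the $\theta_k$ are replaced by independent $\N(0,\kappa^2I)$ vectors, with $\kappa^2=K/(nH)$. Fix a transcript up to time $t$, which also fixes the queries. Let the rows of $\Phi$ be the feature vectors of the nonblank messages of player $k$. As a function of that player's coefficient vector $\theta$, the likelihood of these messages is the density of $\N(\Phi\theta,\eta^2\Phi\Phi^\top+\sigma^2I/p)$. Under the reference model, the posterior of $\theta$ is thus Gaussian with precision $\kappa^{-2}I+\Lambda$, where
\[
\Lambda=\Phi^\top\big(\eta^2\Phi\Phi^\top+\sigma^2I/p\big)^{-1}\Phi .
\]
By Bayes' rule, $h_{k,t}(Z_k)$ is this posterior density divided by the prior density, both evaluated at $\theta_k$. Bounding the posterior density by its maximum gives
\[
\log h_{k,t}(Z_k)\le\frac{\norm{\theta_k}_2^2}{2\kappa^2}+\frac12\log\det(I+\kappa^2\Lambda)\le\frac{\norm{\theta_k}_2^2}{2\kappa^2}+\frac{\kappa^2}2\tr\Lambda .
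\]
The matrix $\Phi\Phi^\top$ has at most $m$ eigenvalues, and their average is $|\cM|\le n^2$. The map $z\mapsto z/(\eta^2z+\sigma^2/p)$ is concave and nondecreasing, so
\[
\tr\Lambda\le\frac{mn^2}{\eta^2n^2+\sigma^2/p}=O\Big(\frac{mn^3}{1+\sigma^2n}\Big)=O(cn^5),
\]
with an implicit constant independent of $c$. If $\norm{\theta_k}_2^2\le K/n$, then $\log h_{k,t}(Z_k)\le H/2+O(cn^4/H)$. Since $H=\Omega(n^2)$, this is at most $H$ for small $c$. Hence $\PP(\mathcal G)=1-o(1)$.

Theorem~\ref{thm:comm} and~\eqref{eq:verify} now give $\PP(\mathcal E)\le O(e^{4N/p^2-r/2})+o(1)=o(1)$, as required. When $\sigma=0$, the matrix $\eta^2\Lambda$ is a projection of rank at most $m$, whatever the rows of $\Phi$ are. The proof therefore applies to arbitrary linear measurements.\qed

\subsection{Proof of Lemma~\ref{lem:null}}\label{app:null}

The function $\psi(y)=\max_{|a|\le1}(2ay+c(a))$ is $2$-Lipschitz. Put
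\[
X=\sup_{\norm z_2\le3}\Big\{\frac1N\sum_{i=1}^N\psi((Zz)_i)-\E\psi(\norm z_2\,g)\Big\}.
\]
Symmetrization and the contraction inequality~\cite{LT} give $\E X\le12\,\E\norm{Z^\top\epsilon}_2/N\le12\sqrt{r/N}$, where $\epsilon$ is an independent uniform sign vector. The variable $X$ is a $(6/\sqrt N)$-Lipschitz function of $Z$ in the Frobenius norm. By Gaussian concentration, $X\le18\sqrt{r/N}\le18\sqrt\delta$ with probability at least $1-e^{-r/2}$. With the same probability, $\norm Z_\op\le3\sqrt N$.

Suppose that both events hold. Given $a\in[-1,1]^N$, let $z=Z^\top a/N$ and $t=\norm z_2\le3$. Since $t^2=2\langle a,Zz\rangle/N-t^2$, the objective at $a$ is at most
\[
\frac1N\sum_i\psi((Zz)_i)-t^2\le\E\psi(tg)-t^2+18\sqrt\delta .
\]
Let $F(y)$ be the smallest maximizer in the definition of $\psi(ty)$. Then
\[
\E\psi(tg)-t^2=2t\,\E[gF(g)]-t^2+\E c(F(g))\le\Gamma(c),
\]
which proves the lemma.\qed

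\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Upper bounds.}
Suppose that we can sample from a constant number of distributions on the cube, one of which has $\E[f(\widehat x)]\ge v$. Because $|f|\le1$, a sample from that distribution has value at least $v-\eps$ with probability at least $\eps/3$. A constant number of samples, each evaluated $O(1+\sigma^2)$ times, therefore yields a point of value at least $v-2\eps$ with probability at least $0.9$. Apply this to the uniform distribution when $\alpha<\tau$. When $\alpha<\astar(\tau)$, apply it to the roundings of the matrices in Proposition~\ref{prop:sdp}, using~\eqref{eq:guarantee}. Since $\max f\ge1/2$, a small fixed $\eps$ gives the first two upper bounds.

For the third, it suffices to learn $f$ within $(1-\alpha)/4$ in $L_\infty$ and maximize the estimate. By~\cite{DMVV}, learning $\cP_{n,2}$ to constant accuracy and confidence takes $O(n^2)$ exact or $O(n^2\log n+\sigma^2n^3)$ noisy queries.

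\paragraph{Lower bound for $\alpha>\tau$.}
For uniform $u\in\cube^n$, let $f_u(x)=\tau+(1-\tau)\langle u,x\rangle^2/n^2$, which belongs to $\cC_{n,\tau}$. By Hoeffding's inequality, a fixed output succeeds for an $e^{-\Omega(n)}$ fraction of the vectors $u$. A deterministic algorithm with $m$ exact queries has at most $(n+1)^m$ possible outputs on this family. Averaging over internal randomness gives $m=\Omega(n/\log n)$.

With Gaussian noise, let $P_u$ and $P_0$ be the transcript laws for $f_u$ and for the constant function $\tau$. The chain rule for relative entropy and the bound $\E_u\langle u,x\rangle^4\le3n^2$ give $\E_u\mathrm{KL}(P_0\|P_u)\le3m/(2\sigma^2n^2)$. By Pinsker's inequality, the average success probability is at most $o(1)+\sqrt{3m/(4\sigma^2n^2)}$. Hence $m=\Omega(\sigma^2n^2)$.

\paragraph{Lower bound for $\alpha>\astar(\tau)$.}
Let $\cM$ contain all pairs, and use the notation of~\eqref{eq:hard}. Let $f_0=\frac\tau N\sum_i(1-a_i^2)$, and let $f_k$ be $\norm{Z_k^\top a}_2^2/N^2$ minus its mean over the cube. Then
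\[
f_Z=F_Z-\mu_Z,\qquad\mu_Z=\frac{\norm Z_F^2}{JN^2}\ge0,\qquad\E f_Z=\tau\Big(1-\frac1J\Big).
\]

Under $\PP$ and given $w$, the rows of $Z$ are independent, have identity covariance, and are $1$-subgaussian in every unit direction. With probability $1-o(1)$, we therefore have
\begin{equation}\label{eq:planted}
\norm Z_\op\le(1+C\sqrt\delta)\sqrt N,\qquad\norm{Zw}_1\ge(\rho-o(1))N .
\end{equation}
The second bound is the law of large numbers, together with $\E|\rho\epsilon+\sqrt{1-\rho^2}g|\ge\rho$. The first bound gives $\mu_Z\le\delta(1+C\sqrt\delta)^2$ and $\max F_Z\le(1+C\sqrt\delta)^2$. Choosing $a=\sign(Zw)$ gives $\max F_Z\ge\rho^2-o(1)$. The quadratic form $\norm{Z_k^\top a(x)}_2^2/N^2$ has a matrix of rank at most $r$ and norm $O(1/N)$, so $\norm{\theta_k}_2^2=O(1/n)$.

Given $\eps>0$, choose $\delta$, $1-\rho$ and $1/J$ small enough. Then $\E f_Z\ge\tau-\eps$, and with $\PP$-probability $1-o(1)$,
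\begin{equation}\label{eq:good}
\mu_Z\le\eps,\qquad|\max f_Z-1|\le\eps,\qquad\norm E_\op\le\eps/n .
\end{equation}
By Lemmas~\ref{lem:var} and~\ref{lem:null} with $c(a)=\tau(1-a^2)$, Proposition~\ref{prop:reduction} applies with $s=\astar(\tau)+\eps$.

Put $B=3/(1-\tau)$ and $f=\frac34(f_Z+e+B\eps)$. On the event~\eqref{eq:good},
\[
\tfrac43f(x)=F_Z(x)+x^\top\Big(E+\frac{B\eps-\mu_Z}nI\Big)x
\]
is a sum of squares of linear forms. Its maximum lies in $[1,1+(B+2)\eps]$. Its mean is at least $\tau+(B-1)\eps\ge\tau(1+(B+2)\eps)$. Thus $f\in\cC_{n,\tau}$ for small $\eps$. If $f(\widehat x)\ge\alpha\max f$, then $(f_Z+e)(\widehat x)\ge\alpha-B\eps$, which is at least $s+3\eps$ when $\eps\le(\alpha-\astar(\tau))/(B+4)$. A query to $f$ with noise level $\sigma$ is equivalent to a query to $f_Z+e$ with noise level $4\sigma/3$. By Proposition~\ref{prop:reduction}, success with probability $2/3-o(1)$ requires $\Omega(n^2+\sigma^2n^3)$ queries.\qed

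\section{Omitted proofs of Section~\ref{sec:general}}\label{app:general}

For the hard ratios, the upper bound again follows from uniform learning. For the easy ratios, the sampling argument of Appendix~\ref{app:main} shows that it suffices to achieve a strictly larger ratio in expectation.

\subsection{Proof of Theorem~\ref{thm:general}(i)}

Apply Proposition~\ref{prop:sdp} with $\eps=\gamma^2$, and round with $F(y)=\clip(y/t)$, where $t^2=(2+\eta)\log(1/\gamma)$. In~\eqref{eq:round}, we have $b=\Pr(|g|\le t)/t$ and
\[
\E h(g)^2\le\E(F(g)-g/t)^2=t^{-2}\,\E(|g|-t)_+^2\le t^{-2}e^{-t^2/2}.
\]
Since $\E f=\tr A=0$, equations~\eqref{eq:polar}, \eqref{eq:round} and~\eqref{eq:groth} give
\[
\E[f(\widehat x)]\ge b^2(\max f-\gamma^2)-4t^{-2}\gamma^{1+\eta/2}\ge\frac{1-o(1)}{t^2}\max f\qquad(\gamma\to0).
\]
The easy ratio follows because $1/(2+\eta)>(1-\eta)/2$.

For the lower bound, take the family $f_Z$ of Appendix~\ref{app:main} with $\tau=1-2\gamma$, and let $f=\frac34(f_Z+e-\tau(1-1/J))$. It has mean zero. For small $\eps$, the event~\eqref{eq:good} implies that $|f|\le1$ and $\max f\ge\frac34(1-\tau-2\eps)\ge\gamma$. By Proposition~\ref{prop:reduction}, reaching the value $\frac34(\astar(\tau)-\tau+5\eps)$ takes $\Omega(n^2+\sigma^2n^3)$ queries. Since $\eps$ is arbitrary, every ratio in $(0,1)$ that exceeds
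\[
\frac{\astar(\tau)-\tau}{1-\tau}=\tau\Big(\frac{2\varphi(q)}{q(1-\tau)}-1\Big)\le\frac1{q^2}
\]
is hard. The inequality is the Mills bound $1-\tau\ge2q\varphi(q)/(1+q^2)$. Finally, $\Pr(|g|>q)=2\gamma$ gives $q^2=(2+o(1))\log(1/\gamma)$.\qed

\subsection{Proof of Theorem~\ref{thm:general}(ii)}

Write the matrix $\Sigma$ of Proposition~\ref{prop:sdp} as a Gram matrix of unit vectors, and apply Krivine's rounding. The expected value is at least $c_K(\max f-\eps)$, so $0.561$ is easy.

For the lower bound, let $N=n/2$, let $\cM$ consist of the monomials $x_iy_j$, and put
\[
f_Z(x,y)=\sum_{k=1}^p\frac{x^\top Z_kZ_k^\top y}{N^2}-\frac{\beta\langle x,y\rangle}N,\qquad\beta=\frac{\varphi(1/4)}2=0.1933\ldots
\]
By~\eqref{eq:planted}, the coefficient condition of Proposition~\ref{prop:reduction} holds. Taking $x=y=\sign(Zw)$ gives $\max f_Z\ge\rho^2-\beta-o(1)$, while $\max f_Z\le\norm{ZZ^\top/N-\beta I}_\op\le(1+C\sqrt\delta)^2-\beta$. For suitable $\delta$ and $\rho$, the maximum of $f_Z+e$ is thus within $2\eps$ of $1-\beta$, and $f_Z+e\in\cB_n$, with $\PP$-probability $1-o(1)$.

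With $a=(x+y)/2$, we have $x^\top ZZ^\top y\le\norm{Z^\top a}_2^2$ and $x_iy_i=2|a_i|-1$. Under $\QQ$, Lemma~\ref{lem:null} therefore bounds $\max f_Z$ by $\Gamma(c)+18\sqrt\delta$, where $c(a)=\beta(1-2|a|)$. For a given value of $\E|F(g)|$, the quantity $\E[gF(g)]$ is largest when $F(y)=\sign(y)\mathbf 1\{|y|>t\}$. Hence
\[
\Gamma(c)=\sup_{t\ge0}\big\{4\varphi(t)^2+\beta\big(1-2\Pr(|g|>t)\big)\big\}.
\]
The derivative of the expression in braces is $4\varphi(t)(\beta-2t\varphi(t))$. Since $t\varphi(t)$ is unimodal with its peak at $t=1$, the expression increases until $t=1/4$, then decreases, and finally increases to its limit $\beta$. Evaluating at $t=1/4$ gives $\Gamma(c)<0.4811$. Since $1-\beta>0.8066$, we have $\Gamma(c)/(1-\beta)<0.5965$. Proposition~\ref{prop:reduction} with $s=\Gamma(c)+\eps$ and small $\eps$ shows that $0.597$ is hard.\qed

\subsection{Proof of Corollary~\ref{cor:cut}}

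Write $f\in\cB_n$ as $\sum_{i<j}\theta_{ij}x_ix_j$, where $|\theta_{ij}|\le1$. The function
\[
\mathrm{cut}(x,x')=\sum_{i<j}(1-\theta_{ij})\frac{1-x_ix_j}2+\sum_{i<j}\frac{1-x_ix'_j}2+n\sum_{j}\frac{1-x_jx'_j}2
\]
is the cut function of a graph on $2n$ vertices with nonnegative weights. It equals $(f(x)-f(1,\dots,1))/2$ plus a known function. After one initial query, each cut query therefore costs one query to $f$. For fixed $x$, the last sum makes $x'=-x$ the unique best choice. Moreover, $\mathrm{cut}(x,-x)$ equals $f(x)/2$ plus a constant. A maximum cut thus gives a maximizer of $f$, and Theorem~\ref{thm:general}(ii) with $\sigma=0$ applies. Adding isolated vertices covers the remaining graph sizes.\qed

\end{document}
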